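# Contextual Dynamic Pricing when Manipulation Reveals Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyers who face personalized prices may pay a cost to misreport their features. For this problem with $d$ features and horizon $T$, Liu, Yang, Wang and Sun (2025) obtain regret $O(\sqrt{dT})$ when the manipulation cost is known, and $O(d\sqrt T/\tau)$ when it is unknown and buyers return at rate $\tau$. We determine how far these bounds can be improved. When $T$ and $1/\tau$ are at least polynomial in $d$, the minimax regret is of order
$$\log T+d\log\min\{T,1/\tau\}+\eta^2T,$$
where $\eta$ measures how much manipulation costs differ across buyers. A polynomial-time policy attains this rate without knowing the cost, and no policy does better when the nominal cost is known. The dimension separates from the horizon because the size of a buyer's manipulation reveals the valuation parameter. With a common cost, analytic noise, continuous features and a nonconstant valuation function, the regret is $O(d\log(1/\tau))$ for every horizon, whereas truthful buyers force $\Omega(d\log T)$.

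## 1 Introduction

A firm that prices by customer characteristics gives its customers a reason to disguise them. A loan applicant may misstate an income, and an online shopper may hide a device type. The disguise changes the quoted price and leaves the willingness to pay as it was.

Liu et al. (2025) formulated an online model of this behavior. In each period the seller announces either a uniformly random price or an optimal personalized price. The buyer reports truthfully in the first case and manipulates at a quadratic cost in the second. Their policy estimates the valuation parameter from purchases at random prices. If the cost is unknown, it is estimated by matching the true and manipulated features of repeat buyers. They prove regret of order $\sqrt T$ and describe this rate as optimal.

Our starting point is that a matched pair contains more than the cost. A buyer in this model uses the true valuation parameter to decide how far to move. The distance moved is therefore a measurement of that parameter, and it is free of valuation noise. We quantify what this measurement is worth.

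### 1.1 Our Contribution

We first construct a policy with regret
$$O\big(\log T+d\log\min\{T,1/\tau\}+d\log(d/\lambda)+\eta^2T\big),$$
where $\lambda$ is a lower bound on the eigenvalues of the second moment matrix of the features (Theorem 1). The main model of Liu et al. has $\eta=0$, and there this replaces both $\sqrt T$ and $1/\tau$ by logarithms. The regret is $O(d\log T)$ even when nobody returns.

We then prove that the first, second and fourth terms are unavoidable (Theorem 2). The second term is the delicate one. Manipulation shifts the distribution of the reports in a way that depends on the parameter, so the reports are informative even without matching. We construct instances in which the feature distribution cancels this shift, and show that undoing the cancellation by exploration is too expensive.

Finally, we show that $d+3$ matched pairs generically identify the parameter exactly. This gives regret bounded in $T$, with the optimal dependence on $d$ and $\tau$ when $\tau\le d^{-4}$ (Theorem 3). On this class, strategic buyers are strictly easier to price than truthful ones.

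The $\Omega(\sqrt T)$ argument in Section S.1 of Liu et al. varies the scale of the noise distribution, so it concerns a seller who does not know that distribution. Their policies, and ours, use a known distribution. Theorem 1 shows that the $\sqrt T$ lower bound does not carry over to known Gaussian or logistic noise.

### 1.2 Related Literature

#### 1.2.1 Contextual Dynamic Pricing

For truthful buyers and known noise, Javanmard and Nazerzadeh (2019) and Xu and Wang (2021) obtain logarithmic regret. The former also prove a logarithmic lower bound, and we rederive a bound of that kind only for comparison. For strategic buyers, Liu and Sun (2025) study misreported group labels under fairness constraints. Zou, Li and Zheng (2026) keep the response equation of Liu et al. and prove sublinear regret with verified features, sparsity and unknown noise. We know of no earlier $o(\sqrt T)$ bound for the model of Liu et al.

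#### 1.2.2 Learning from Strategic Behavior

Dong et al. (2018) learn classifiers from the revealed preferences of strategic agents. Bechavod et al. (2021) show that gaming can help identify the features that affect an outcome. Chen, Sturt and Xie (2024) show that it can prevent overfitting in offline pricing. The benefit studied here has a different source: the buyer's response depends on the very parameter the seller wants to learn.

We use several established tools. Matching repeat buyers is due to Liu et al. Algorithm 1 combines exponential weights (Cesa-Bianchi and Lugosi, 2006) with a Newton version of the GLMtron update (Hazan et al., 2007; Kakade et al., 2011; Foster and Rakhlin, 2020). Our selection rule uses determinant doubling, as in Abbasi-Yadkori et al. (2011). The lower bounds use the van Trees inequality (Gill and Levit, 1995), as do Broder and Rusmevichientong (2012). Lemma 4 is a generic identification argument in the spirit of Sontag (2002).

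### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_H^2=x^\top Hx$. An $\varepsilon$-grid of an interval is a smallest subset within distance $\varepsilon$ of each of its points. Positive constants $c,C$ may change from line to line. They depend only on $F,B,W_x,W_\theta,\lambda_A$ defined below, and never on $d,T,\tau,\eta,\lambda$. Throughout, $d\ge2$ and $T\ge2$.

### 1.4 Paper Organization

Section 2 states the model, Section 3 gives the policy, and Section 4 presents the regret bounds. The supplement discusses limitations and contains all proofs.

## 2 Problem Setting

The buyer at time $t$ has true features $x_t^0=(\tilde x_t^{0\top},1)^\top\in\mathbb R^{d+1}$ and valuation $u_t+z_t$. Here $u_t=\theta_0^\top x_t^0$, and $\theta_0=(\beta_0^\top,\alpha_0)^\top$ is unknown. The noises $z_t$ are i.i.d. with known distribution function $F$ and are independent of the buyers' features and costs. The seller posts $p_t\in[0,B]$ and observes $y_t=\mathbb I(u_t+z_t\ge p_t)$.

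### 2.1 Clairvoyant Policy and Performance Metric

**Assumption 1.** $F$ has a positive density $f\in C^3(\mathbb R)$, and $M=(1-F)/f$ satisfies $M'<0<M''$.

This holds for logistic noise, where $M(z)=1+e^{-z}$. It also holds for the Gaussian noise in the experiments of Liu et al., where $M(z)=\int_0^\infty e^{-zt-t^2/2}dt$. To cover these cases we bound prices and not valuations.

Let $\phi(z)=z-M(z)$ and $g(u)=u+\phi^{-1}(-u)$. The expected revenue $r_u(p)=p[1-F(p-u)]$ is maximized at $g(u)$. Moreover $0<g'<1$ and $g''>0$ (Lemma S1). Liu et al. also take $g$ convex, and we use the strict form. The regret of a policy $\pi$ on an instance is
$$\mathrm{Regret}_\pi(T)=\mathbb E\sum_{t=1}^T\big[r_{u_t}(g(u_t))-r_{u_t}(p_t)\big].$$

**Assumption 2.** $\|x_t^0\|\le W_x$ with $W_x>1$, and $\theta_0\in\Theta=\{\theta:\|\theta\|_1\le W_\theta\}$. Also $B\ge g(W)$ for $W=W_xW_\theta$, and $\mathbb E[x_t^0x_t^{0\top}]\succeq\lambda I$ with $\lambda\in(0,1]$.

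### 2.2 Feature Manipulation

Before the buyer reports, the seller announces one of two modes.

* In the **uniform mode**, the buyer reveals $x_t^0$ and the price is drawn from $\mathrm{Unif}(0,B)$.
* In the **optimal mode**, the buyer reveals $x_t=(\tilde x_t^\top,1)^\top$, where $\tilde x_t$ minimizes
$$g(\alpha_0+\beta_0^\top\tilde x)+\tfrac12(\tilde x-\tilde x_t^0)^\top A_t(\tilde x-\tilde x_t^0).$$
The seller then chooses a price from the report and the history.

These are the myopic responses of Liu et al.

**Assumption 3.** There is a symmetric matrix $A\succeq\lambda_AI$ such that every buyer's cost matrix is symmetric and satisfies $A_t\succeq\lambda_AI$ and $\|A_t-A\|\le\eta$, where $\eta\in[0,1]$.

The case $\eta>0$ is a bounded version of the random-cost extension in Section S.3 of Liu et al.

Put $\gamma_t=A_t^{-1}\beta_0$ and $\kappa_t=\beta_0^\top\gamma_t$, and define $\gamma,\kappa$ in the same way from $A$. The buyer's objective is strongly convex. With $s_t=\theta_0^\top x_t$, its first-order condition is
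$$\tilde x_t^0=\tilde x_t+\gamma_tg'(s_t).\tag{1}$$
Taking the inner product with $\beta_0$, and taking norms, gives
$$u_t=h_{\kappa_t}(s_t),\qquad\text{where } h_\kappa(s)=s+\kappa g'(s),\tag{2}$$
$$\|x_t-x_t^0\|=\|\gamma_t\|\,g'(s_t).\tag{3}$$
Set $R=W_x+W_\theta/\lambda_A$, $S=W_\theta R$ and $K=W_\theta^2/\lambda_A$. Then $\|x_t\|\le R$, $\kappa_t\in[0,K]$, and $|\theta^\top x_t|\le S$ for all $\theta\in\Theta$.

### 2.3 Repeat Buyers

Distinct buyers have i.i.d. pairs of true features and cost matrices, drawn from an unknown distribution. A buyer keeps the same pair on every visit. The sequence of buyer IDs is nonrandom and unknown in advance. The seller sees the ID on arrival, before announcing the mode.

**Assumption 4.** For every $t\ge1$, at least $\lfloor\tau t\rfloor$ distinct buyers have made a second visit by time $t$, where $\tau\in[0,1/2]$.

Liu et al. assume that matched pairs accumulate at rate $\tau$. Assumption 4 supplies only the returns, and the seller must create the matches. We write
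$$n_*=\min\{T,1/\tau\},\qquad L=\log(d/\lambda),$$
with $n_*=T$ when $\tau=0$. The minimax regret $\mathcal R^*$ is the infimum over policies of the supremum of $\mathrm{Regret}_\pi(T)$ over instances satisfying Assumptions 2–4.

## 3 Strategic Pricing with Unknown Marginal Cost

### 3.1 Pricing from Manipulated Features

By (2), the cost matrix affects the clairvoyant price of a report only through one scalar. Purchases in the optimal mode can therefore be used for learning. Algorithm 1 runs one learner for each triple $(\bar\theta,\rho,\bar\kappa)$, consisting of an initial estimate, a guess of its accuracy and a guess of $\kappa$. Let $\mu$ be the minimum of $f$ on $[-S-K,B+S]$.

**Algorithm 1: Pricing from a Candidate Set**

*Input:* a finite set $\mathcal J$ of triples $(\bar\theta_j,\rho_j,\bar\kappa_j)\in\Theta\times(0,1]\times[0,K]$.

Initialize $\hat\theta_j=\bar\theta_j$, $H_j=\rho_j^{-2}I$ and $\omega_j=1/|\mathcal J|$. On receiving a report $x$:

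1. Compute $\hat u_j=h_{\bar\kappa_j}(\hat\theta_j^\top x)$. Let $\hat u$ be $\sum_j\omega_j\hat u_j$ clipped to $[-W,W]$.
2. Post $p=g(\hat u)$, observe $y$, and set $q_j=1-F(p-\hat u_j)$.
3. Multiply $\omega_j$ by $e^{-(y-q_j)^2}$ and renormalize.
4. Add $xx^\top$ to $H_j$. Replace $\hat\theta_j$ by the $\|\cdot\|_{H_j}$-projection of $\hat\theta_j+\frac2\mu(y-q_j)H_j^{-1}x$ onto $\Theta$.

### 3.2 Candidates from Matched Pairs

Suppose the seller holds matched pairs $(x_i^0,x_i)$, $i=1,\dots,m$. Let $D_i=\|x_i-x_i^0\|$ and $\ell_i=\log(D_i/D_1)$, with all $\ell_i=0$ if $D_1=0$. Let $\psi=\log g'$ on $[-S,S]$, and let $\psi^-$ be its inverse, extended continuously by constants to $\mathbb R$.

When $\eta=0$, equation (3) gives $\ell_i=\psi(s_i)-\psi(s_1)$. Thus one number $s_1$ determines all the $s_i$. The reports may still be degenerate in one direction, because manipulation can flatten a curved feature distribution. We handle that direction with a second number.

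Let $V=\sum_ix_ix_i^\top$, and let $v$ be a unit eigenvector for its smallest eigenvalue. For $a,b\in[-S,S]$, define
$$\bar\theta(a,b)\in\arg\min_{\theta\in\Theta}\Big\{\sum_{i=1}^m\big[\theta^\top x_i-\psi^-(\psi(a)+\ell_i)\big]^2+(\theta^\top v-b)^2\Big\}.\tag{4}$$

### 3.3 Pricing Policy

To *probe* a returning buyer is to announce the uniform mode at the second visit. This produces a matched pair.

**Algorithm 2: Strategic Pricing with Selective Probing**

Set $\varepsilon=T^{-1/2}$, $\nu=\lambda/16$ and $V=0$. Let $\mathcal K$ and $\mathcal S$ be $\varepsilon$-grids of $[0,K]$ and $[-S,S]$.

*Matching phase.* Start Algorithm 1 with $\mathcal J=\{(0,1,\bar\kappa):\bar\kappa\in\mathcal K\}$. In each period:

1. If this is the buyer's second visit and the stored report $x$ satisfies $x^\top(V+\nu I)^{-1}x>1$, probe the buyer, record the pair, and add $xx^\top$ to $V$.
2. Otherwise announce the optimal mode, store the report, and price by Algorithm 1.
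3. End the phase once the second smallest eigenvalue of $V$ is at least $\nu$.

*Exploitation phase.* Always announce the optimal mode. Restart Algorithm 1 with
$$\mathcal J=\{(\bar\theta(a,b),2^{-j},\bar\kappa):a,b\in\mathcal S,\ j=0,\dots,\lfloor\log_2T\rfloor,\ \bar\kappa\in\mathcal K\}.$$

The policy does not use $A$, $\tau$ or $\eta$. It keeps $O(T^{3/2}\log T)$ learners, each solving one convex quadratic program per period.

## 4 Regret Analysis

Assumptions 1–4 are in force throughout.

### 4.1 Regret Upper Bound

The first lemma shows that a good initial estimate removes the dimension from the cost of learning.

**Lemma 1.** Run Algorithm 1 in a possibly random number $n\le T$ of periods, each selected before its noise is drawn. Suppose $\mathcal J$ contains a triple with $\|\bar\theta-\theta_0\|\le C_1\rho$ and $|\bar\kappa-\kappa|\le\varepsilon$. Conditionally on the history at the start, the expected regret in these periods is at most
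$$C\,\mathbb E\big\{C_1^2+\log|\mathcal J|+d\log(1+n\rho^2/d)+n(\varepsilon+\eta)^2\big\}.$$

The next two lemmas show that few probes produce such an estimate.

**Lemma 2.** Algorithm 2 makes at most $CdL$ probes. If $\tau>0$ and $\eta^2\le c_1\lambda$, where $c_1=\lambda_A^4/(4W_\theta^2)$, then the matching phase has expected length at most $CdL/(\lambda\tau)$.

**Lemma 3.** If the matching phase ends, then some $a,b\in\mathcal S$ satisfy
$$\|\bar\theta(a,b)-\theta_0\|\le C\sqrt{dL/\lambda}\,(\varepsilon+\eta).$$

**Theorem 1.** Algorithm 2 satisfies
$$\mathrm{Regret}_\pi(T)\le C\big\{\log T+d\log n_*+d\log(d/\lambda)+\eta^2T\big\}.$$

The term $d\log n_*$ pays for learning while the seller waits for returns. The term $d\log(d/\lambda)$ pays for the probes and their conditioning. After that, only three scalars remain, at a cost of $\log T$. The last term comes from the part of each buyer's cost that the seller cannot see.

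### 4.2 Regret Lower Bound

Let $w=\min\{1,\frac12\sqrt{W_x^2-1}\}$ and $\lambda_0=w^2/32$. Assumption 2 forces $\lambda\le W_x^2/(d+1)$, so the condition on $\lambda$ below costs only a constant factor.

**Theorem 2.** Let $\lambda\le\lambda_0/d$, and allow the seller to know $A$. The following hold for every policy.

(a) If $n_*\ge d^4$, then for every $A\succeq\lambda_AI$ some instance has regret at least $cd\log n_*$. This instance has $A_t\equiv A$, $\beta_0\ne0$, and features with a density.

(b) For every $A\succeq\lambda_AI$, some instance with $A_t\equiv A$ has regret at least $c\log T$.

(c) Some instance with $\mathbb EA_t=A$ has regret at least $c\eta^2T$, even if the seller knows $\theta_0$ and all distributions.

**Corollary 1.** If $\lambda\le\lambda_0/d$ and $n_*\ge\max\{d^4,1/\lambda\}$, then, whether or not $A$ is known,
$$\mathcal R^*\asymp\log T+d\log\min\{T,1/\tau\}+\eta^2T.$$

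Indeed, $L\le2\log n_*$ in this range, and the largest of three terms is at least their average. Part (c) also shows that a fixed amount of private cost heterogeneity rules out sublinear worst-case regret against the clairvoyant.

### 4.3 Bounded Regret

The instance in Theorem 2(b) has $\beta_0=0$, so nobody manipulates. Call an instance *regular* if $A_t\equiv A$, $\beta_0\neq0$, and $\tilde x_t^0$ has a Lebesgue density. On regular instances the $\log T$ term disappears.

**Lemma 4.** Let $f$ be real analytic and the instance regular. Given the matched pairs of $d+3$ independent buyers, almost surely $(\theta_0,\|\gamma\|)$ is the only solution $(\theta,k)\in\mathbb R^{d+1}\times(0,\infty)$ of
$$D_i=k\,g'(\theta^\top x_i),\qquad i=1,\dots,d+3.\tag{5}$$

**Theorem 3.** Let $f$ be real analytic, as for Gaussian or logistic noise, and let $\tau>0$.

(a) A policy that does not use $A$, $\lambda$ or $T$ has regret at most $Cd\log(1/\tau)$ on every regular instance, for all $T$.

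(b) If the mode must be announced before the ID is seen, regret $Cd/\tau$ is attainable on every regular instance, for all $T$.

(c) If $T\ge1/\tau\ge d^4$, every policy has regret at least $cd\log(1/\tau)$ on some regular instance. If buyers instead always report truthfully, then for any $\tau$ and $T\ge d^4$, every policy has regret at least $cd\log T$ on some regular instance.

---

# Supplementary Materials

Section S.1 lists what remains open. Sections S.2, S.3 and S.4 prove the results of Sections 4.1, 4.2 and 4.3. Section S.5 contains three technical lemmas.

## S.1 Future Directions

Outside the range of Corollary 1, our bounds can differ by an additive $O(d\log(d/\lambda))$. We have not optimized the dependence on $\lambda_A$, and we do not know whether the factor $1/\tau$ in Theorem 3(b) is necessary. Theorem 3 solves (5) exactly, while Theorem 1 is the version that tolerates perturbed costs. The information in matched pairs comes from the premise of Liu et al. that buyers respond using $\theta_0$. It would be useful to know how much of it survives when their beliefs are biased.

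## S.2 Proof of the Regret Upper Bound

### S.2.1 Proof of Lemma 1

Number the periods of the run $t=1,\dots,n$. Let $\mathbb E_t$ condition on all buyers' features and costs and on everything before period $t$. Then $x_t,p_t$ are fixed, and $\mathbb E_ty_t=q_t^*:=1-F(p_t-u_t)$. Let $j_*$ index the triple in the statement, and put $\delta=\varepsilon+\eta$.

*Step 1: aggregation.* Set $b_{jt}=q_{jt}-q_t^*$ and
$$\Delta_{jt}=(y_t-q_{jt})^2-(y_t-q_t^*)^2=b_{jt}^2-2(y_t-q_t^*)b_{jt}.$$
Hoeffding's lemma gives $\mathbb E_te^{-\Delta_{jt}}\le e^{-b_{jt}^2/2}\le1-b_{jt}^2/4$. By Jensen's inequality,
$$\mathbb E_t\log\sum_j\omega_{jt}e^{-\Delta_{jt}}\le-\frac14\sum_j\omega_{jt}b_{jt}^2.$$
The logarithms telescope:
$$\sum_t\log\sum_j\omega_{jt}e^{-\Delta_{jt}}=\log\Big(\frac1{|\mathcal J|}\sum_je^{-\sum_t\Delta_{jt}}\Big)\ge-\log|\mathcal J|-\sum_t\Delta_{j_*t}.$$
Hence $\mathbb E\sum_{t,j}\omega_{jt}b_{jt}^2\le4\log|\mathcal J|+4\mathbb E\sum_tb_{j_*t}^2$.

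All of $\hat u_{jt},u_t$ lie in $[-S,S+K]$, so $\mu|\hat u_{jt}-u_t|\le|b_{jt}|\le C|\hat u_{jt}-u_t|$. Clipping does not increase the distance to $u_t\in[-W,W]$. Convexity of the square now yields
$$\mathbb E\sum_t(\hat u_t-u_t)^2\le C\log|\mathcal J|+C\,\mathbb E\sum_t(\hat u_{j_*t}-u_t)^2.\tag{S1}$$

*Step 2: the good learner.* Drop the index $j_*$ from $\hat\theta,H,q,\bar\kappa$. Put $a_t=(\hat\theta_t-\theta_0)^\top x_t$ and $P_t=\|\hat\theta_t-\theta_0\|_{H_t}^2$, so that $P_1\le C_1^2$. Projection does not increase the distance to $\theta_0$. Expanding the update gives
$$P_{t+1}\le P_t+a_t^2+\frac4\mu a_t(y_t-q_t)+\frac4{\mu^2}x_t^\top H_{t+1}^{-1}x_t.$$

The function $Q(s)=1-F(p_t-h_{\bar\kappa}(s))$ has $Q'\ge\mu$ on $[-S,S]$, because $h_{\bar\kappa}'\ge1$. We have $q_t=Q(s_t+a_t)$. By (2) and Lemma S2, $|q_t^*-Q(s_t)|\le C\delta$. Therefore
$$\mathbb E_t[a_t(y_t-q_t)]\le-\mu a_t^2+C\delta|a_t|,$$
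and so
$$\mathbb E_tP_{t+1}\le P_t-a_t^2+C\delta^2+Cx_t^\top H_{t+1}^{-1}x_t.$$

Since $x_t^\top H_{t+1}^{-1}x_t=1-\det H_t/\det H_{t+1}$,
$$\sum_tx_t^\top H_{t+1}^{-1}x_t\le\log\frac{\det H_{n+1}}{\det H_1}\le(d+1)\log\Big(1+\frac{n\rho^2R^2}{d+1}\Big)\le Cd\log(1+n\rho^2/d).$$
Summing over $t$ gives
$$\mathbb E\sum_ta_t^2\le C_1^2+C\,\mathbb E\{n\delta^2+d\log(1+n\rho^2/d)\}.$$

Finally, $|\hat u_{j_*t}-u_t|\le C(|a_t|+\delta)$ by (2). Substitute this in (S1). By Lemma S1, the regret in period $t$ is at most $C(\hat u_t-u_t)^2$, which completes the proof. ∎

### S.2.2 Proof of Lemma 2

Each probe at least doubles $\det(V+\nu I)$. After $m$ probes, put $z=m/(d+1)$. Comparing the determinant with the trace gives
$$2^z\le1+zR^2/\nu\le(1+z)R^2/\nu\le2^{1+z/2}R^2/\nu.$$
Thus $m\le2(d+1)\log_2(2R^2/\nu)\le CdL$.

Order the returning buyers by the time of their second visit. The ID sequence is nonrandom, so their features and costs are i.i.d. The matrix $V$ faced by one of them depends only on the reports of the earlier ones.

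Suppose the phase has not ended. Then $V$ has two eigenvalues below $\nu$. Hence there is a unit vector $e$ orthogonal to $(\gamma^\top,0)^\top$ with $e^\top Ve<\nu$. For the next returning buyer, (1) and Lemma S2 give
$$|e^\top x-e^\top x^0|\le W_\theta\eta/\lambda_A^2\le\sqrt\lambda/2.$$
Conditionally on the earlier returning buyers, Assumption 2 and the triangle inequality in $L^2$ give $\mathbb E(e^\top x)^2\ge\lambda/4=4\nu$. Since $|e^\top x|\le R$, the event $(e^\top x)^2>2\nu$ has probability at least $2\nu/R^2$. On this event the Cauchy–Schwarz inequality gives
$$x^\top(V+\nu I)^{-1}x\ge\frac{(e^\top x)^2}{e^\top(V+\nu I)e}>1,$$
so the buyer is probed.

The expected number of returning buyers needed to end the phase is therefore at most $CdL/\lambda$. By Assumption 4, the $k$-th of them returns by time $\lceil k/\tau\rceil$. ∎

### S.2.3 Proof of Lemma 3

If $\beta_0\neq0$, then (3) and Lemma S2 give
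$$|\ell_i-\psi(s_i)+\psi(s_1)|\le2\eta/\lambda_A.$$
If $\beta_0=0$, this also holds, since $\ell_i=0$ and $s_i=\alpha_0$ for all $i$.

On $[-S,S]$ we have $c\le\psi'=g''/g'\le C$, so $\psi$ and $\psi^-$ are Lipschitz. Choose $a,b\in\mathcal S$ within $\varepsilon$ of $s_1$ and $\theta_0^\top v$, respectively. Then
$$|\psi^-(\psi(a)+\ell_i)-s_i|\le C(\varepsilon+\eta).$$
The objective in (4) is thus at most $C(m+1)(\varepsilon+\eta)^2$ at $\theta_0$, and hence also at $\bar\theta(a,b)$. The triangle inequality gives
$$\|\bar\theta(a,b)-\theta_0\|_{V+vv^\top}^2\le C(m+1)(\varepsilon+\eta)^2.$$
The stopping rule ensures $V+vv^\top\succeq\nu I$, and Lemma 2 bounds $m$. ∎

### S.2.4 Proof of Theorem 1

We use the following inequality, valid for $a,b\ge0$:
$$d\log(1+ab/d)\le d\log(1+a)+b.\tag{S2}$$

*Matching phase.* Let $n_1\le T$ be its length. The probes cost at most $CBdL$. Apply Lemma 1 with $\rho=1$ and $C_1=W_\theta$. The other periods cost at most
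$$C\{\log T+\eta^2T+\mathbb E\,d\log(1+n_1/d)\}.$$
We bound the last term in three ways.

* It is always at most $d\log(1+T)$.
* If $\tau>0$ and $\eta^2\le c_1\lambda$, then Lemma 2 and Jensen's inequality bound it by $Cd\{L+\log(1/\tau)\}$.
* If $\eta^2>c_1\lambda$, then (S2) bounds it by $d\log(1+\eta^{-2})+\eta^2T\le CdL+\eta^2T$.

In every case it is at most $C\{d\log n_*+dL+\eta^2T\}$.

*Exploitation phase.* Put $\Lambda=\sqrt{dL/\lambda}\ge1$. Let $\rho$ be the smallest available radius $2^{-j}$ that is at least $\min\{1,\Lambda(\varepsilon+\eta)\}$. Then $\rho\le2\Lambda(\varepsilon+\eta)$. By Lemma 3 and the boundedness of $\Theta$, some candidate satisfies $\|\bar\theta-\theta_0\|\le C\rho$.

Since $\log|\mathcal J|\le C\log T$, Lemma 1 bounds the regret of this phase by
$$C\Big\{\log T+\eta^2T+d\log\Big(1+\frac{8\Lambda^2(1+\eta^2T)}d\Big)\Big\}.$$
By (S2), this is at most $C\{\log T+dL+\eta^2T\}$. Adding the two phases proves the theorem. ∎

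## S.3 Proof of the Regret Lower Bound

All three parts use the same ID sequence. The buyer of period $t-1$ returns in period $t$ exactly when $\lfloor\tau t\rfloor>\lfloor\tau(t-1)\rfloor$, and otherwise a new buyer arrives. Since $\tau\le1/2$, no two consecutive periods are returns. Assumption 4 holds, and the first return is at time $\lceil1/\tau\rceil$ (never, if $\tau=0$).

Let $U$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. This density is $C^1$ on $\mathbb R$. It has mean zero, variance $\sigma^2=1/3-2/\pi^2>1/8$, and Fisher information $\pi^2$.

Let $\xi\in\mathbb R^d$ have i.i.d. coordinates distributed as $wU/\sqrt d$, and let $\chi$ be its density. Then
$$\|\xi\|\le w,\qquad\mathbb E\xi\xi^\top=\frac{\sigma^2w^2}dI,\qquad\mathbb E\|\nabla\log\chi(\xi)\|^2=\frac{\pi^2d^2}{w^2}.\tag{S3}$$

### S.3.1 Proof of Theorem 2(a)

*Step 1: instances whose reports have a common distribution.* Put
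$$\zeta=\min\{W_\theta,\ g'(-W)\sigma^2w\lambda_A/4\}.$$
Take $\alpha_0=0$, and draw $\beta_0=\beta$ with i.i.d. coordinates distributed as $\zeta U/d$. Then $\|\beta\|_1\le\zeta$, $\|\beta\|\le\zeta/\sqrt d$, and $\beta\ne0$ almost surely. Give each buyer an independent copy of $\xi$ and the true features
$$\tilde x^0=\Phi_\beta(\xi):=\xi+A^{-1}\beta\,g'(\beta^\top\xi).$$
By (1), the report in the optimal mode is $\xi$, whatever $\beta$ is.

We check Assumption 2. We have $\|\Phi_\beta(\xi)-\xi\|\le\sigma w/(2\sqrt d)$. Hence $\|x^0\|^2\le1+4w^2\le W_x^2$. For each unit vector $e\in\mathbb R^{d+1}$, (S3) and the triangle inequality give
$$\{\mathbb E(e^\top x^0)^2\}^{1/2}\ge\frac{\sigma w}{2\sqrt d}\ge\sqrt{\lambda_0/d}.$$

Write $s=\beta^\top\xi$. The mean valuation is $u_\beta(\xi)=s+\kappa g'(s)$, with $\kappa=\beta^\top A^{-1}\beta$. Its gradient
$$\nabla_\beta u_\beta(\xi)=[1+\kappa g''(s)]\xi+2g'(s)A^{-1}\beta\tag{S4}$$
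has norm at most $C$.

*Step 2: information in a truthful report.* The map $\Phi_\beta$ is a bijection of $\mathbb R^d$, because the buyer's problem has a unique stationary point. Its Jacobian $I+g''(s)A^{-1}\beta\beta^\top$ has determinant $1+\kappa g''(s)\ge1$ and inverse
$$I-\frac{g''(s)A^{-1}\beta\beta^\top}{1+\kappa g''(s)}.$$
On the support of $\chi$, this inverse has norm at most $C$, and so does
$$\partial_\beta\Phi_\beta=g'(s)A^{-1}+g''(s)A^{-1}\beta\xi^\top.$$
Thus $\xi=\Phi_\beta^{-1}(\tilde x^0)$ satisfies $\|\partial_\beta\xi\|\le C$ at fixed $\tilde x^0$.

The true features have density
$$\chi_\beta(\tilde x^0)=\frac{\chi(\xi)}{1+\kappa g''(\beta^\top\xi)}.$$
It is jointly $C^1$ in $(\beta,\tilde x^0)$ and has bounded support, so its score has mean zero. By the chain rule, $\|\nabla_\beta\log\chi_\beta\|\le C(1+\|\nabla\log\chi(\xi)\|)$. Then (S3) gives
$$\mathbb E\|\nabla_\beta\log\chi_\beta(\tilde x^0)\|^2\le Cd^2.\tag{S5}$$

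*Step 3: information in the history.* Let $n=\min\{T,\lceil1/\tau\rceil-1\}$. Then $n\ge n_*/2\ge8$, and the first $n$ buyers are distinct. Let $\bar m$ be the expected number of uniform periods among them, with expectation also over $\beta$.

For $t\le n$, let $\mathcal H_t$ consist of the seller's private randomization and the observations before period $t$. Let $G_t$ be the gradient in $\beta$ of the logarithm of the joint density of $(\beta,\mathcal H_t)$. The seller's decisions contribute no factor depending on $\beta$, and neither do the reports in the optimal mode. So $G_t$ is the sum of the following terms:

* the prior score, with second moment $\pi^2d^3/\zeta^2$;
* one purchase score per period, of norm at most $C$, by (S4) in the optimal mode and by $\|x^0\|\le W_x$ in the uniform mode;
* one feature score per uniform period, bounded by (S5).

Each observation's score has mean zero given $\beta$ and the preceding observations. The terms are therefore orthogonal, and
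$$\mathbb E\|G_t\|^2\le C(d^3+t+d^2\bar m).\tag{S6}$$

*Step 4: regret.* Put $\Psi(\beta,\xi)=g(u_\beta(\xi))$. By (S4) and the choice of $\zeta$,
$$\mathbb E[\xi^\top\nabla_\beta\Psi]\ge g'(-W)\sigma^2w^2-2w\zeta/\lambda_A\ge g'(-W)\sigma^2w^2/2.$$

Let $\hat p_t=p_t$ in the optimal mode and $\hat p_t=0$ in the uniform mode. This is a function of $(\mathcal H_t,\xi_t)$. By Lemma S1, the expected regret in period $t$ is at least $c\,\mathbb E(\hat p_t-\Psi(\beta,\xi_t))^2$. In the uniform mode this uses $\Psi\le B$ and the constant cost of that mode.

The vector $\xi_t$ is independent of $(\beta,\mathcal H_t)$, so $\mathbb E(\xi_t^\top G_t)^2=\sigma^2w^2\,\mathbb E\|G_t\|^2/d$. Lemma S3 and (S6) show that the Bayes regret is at least
$$c\max\Big\{\bar m,\ \sum_{t=1}^n\frac d{d^3+t+d^2\bar m}\Big\}.\tag{S7}$$

If $\bar m\ge d\log n$, this is at least $cd\log n$. Otherwise, $d^4\le2n$ gives $1+d^3+d^2\bar m\le5n^{3/4}\log n$. The sum is then at least
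$$d\log\Big(1+\frac{n^{1/4}}{5\log n}\Big)\ge cd\log n.$$
The last step holds because the ratio of the logarithm on the left to $\log n$ is positive for all $n\ge8$ and tends to $1/4$. Some $\beta\ne0$ has regret at least the Bayes regret, and $\log n\ge c\log n_*$. ∎

### S.3.2 Proof of Theorem 2(b)

Take $\beta_0=0$ and $\tilde x^0=\xi$, and draw $\alpha_0$ as $W_\theta U$. All reports are truthful and independent of $\alpha_0$, so we may give all of them to the seller in advance. The score of the prior and the first $t-1$ purchases has second moment at most $Ct$.

Apply Lemma S3 in dimension one, with $Y=1$ and $\Psi=g(\alpha_0)$. It gives $\mathbb E(p_t-g(\alpha_0))^2\ge c/t$. Lemma S1 and summation over $t$ finish the proof. ∎

### S.3.3 Proof of Theorem 2(c)

Let the true features have independent coordinates. The first is uniform on $[-w,w]$, and the others are uniform on $[-w/\sqrt d,w/\sqrt d]$. Take $\alpha_0=0$ and $\beta_0=(b,0,\dots,0)^\top$, with $b=\min\{W_\theta,w\lambda_A\}$. Independently of the features, a buyer has cost $a_+I$ or $a_-I$ with equal probability, where $a_\pm=\lambda_A+1\pm\eta$. Assumptions 2 and 3 hold with $A=(\lambda_A+1)I$.

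Only the first coordinate is manipulated. A buyer of type $\pm$ who reports $z$ there has true coordinate $z+(b/a_\pm)g'(bz)$. This map has derivative at least one and sends $[-w,0]$ into $[-w,w]$. For each type, the joint density of the type and the report is thus at least $1/(4w)$ on $[-w,0]$.

At such a report, the mean valuations of the two types differ by
$$b^2g'(bz)\,|a_+^{-1}-a_-^{-1}|\ge c\eta.$$
Their clairvoyant prices $p_+,p_-$ therefore differ by at least $c\eta$. Every price $p$ satisfies $(p-p_+)^2+(p-p_-)^2\ge c\eta^2$.

A new buyer is independent of the history. By Lemma S1, each new buyer costs at least $c\eta^2$ in expectation in the optimal mode, and at least a constant in the uniform mode. At least $T/2$ of the periods have a new buyer. ∎

## S.4 Proof of Bounded Regret

### S.4.1 Proof of Lemma 4

By the inverse function theorem, $g$ is real analytic. By (1), the true features are a smooth function of the report. A smooth map of $\mathbb R^d$ sends null sets to null sets, so the reports also have a density. Put $k_0=\|\gamma\|>0$.

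We first show that a fixed pair $(\theta,k)\ne(\theta_0,k_0)$ almost surely violates the equation of a fresh buyer. The zero set of a nonzero analytic function is null, so it suffices to rule out the identity
$$k\,g'(\alpha+\beta^\top\tilde x)=k_0\,g'(\alpha_0+\beta_0^\top\tilde x)\quad\text{for all }\tilde x\in\mathbb R^d.$$
Suppose it holds. The right side is nonconstant, so $\beta\ne0$. Taking suprema over $\tilde x$ gives $k\sup g'=k_0\sup g'$, and hence $k=k_0$. Injectivity of $g'$ then gives $\theta=\theta_0$, a contradiction.

Almost surely $x_1,\dots,x_{d+1}$ are linearly independent. Condition on them. The function $g'$ is an analytic diffeomorphism from $\mathbb R$ onto an open interval. The first $d+1$ equations are therefore solvable exactly when $k$ belongs to an open interval $I$ containing $k_0$. Their solution $\theta(k)$ is unique and analytic on $I$.

Fix $k_1\in I\setminus\{k_0\}$. Almost surely $(\theta(k_1),k_1)$ violates equation $d+2$. The analytic function
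$$k\mapsto kg'(\theta(k)^\top x_{d+2})-D_{d+2}$$
is then not identically zero, so it has at most countably many zeros in $I$. Now condition also on $x_{d+2}$. Each of these zeros other than $k_0$ almost surely violates equation $d+3$. A countable union completes the proof. ∎

### S.4.2 Proof of Theorem 3

Once $d+3$ independent pairs are available, Lemma 4 gives $\theta_0$. Equation (1) then gives $\gamma$, and hence $\kappa$. From that time the seller announces the optimal mode and posts $g(h_\kappa(\theta_0^\top x_t))$. By (2), this incurs no regret.

(a) Probe the first $d+3$ returning buyers. This is finished by time $n=\lceil(d+3)/\tau\rceil$. In the other periods before it finishes, run Algorithm 1 with the triples $(0,1,\bar\kappa)$, where $\bar\kappa$ ranges over an $n^{-1/2}$-grid of $[0,K]$. By Lemma 1, the total regret is at most
$$B(d+3)+C\{\log n+d\log(1+n/d)\}\le Cd\log(1/\tau).$$

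(b) Until enough pairs are available, choose each mode by a fair coin and use any price in the optimal mode. A returning buyer yields a pair if the first two visits have different modes. These events have probability $1/2$ and are independent of each other and of the features. On average $2(d+3)$ returning buyers suffice. The expected waiting time is thus at most $2(d+3)/\tau+1$, and each period costs at most $B$.

(c) The first statement is Theorem 2(a). For truthful buyers, repeat Section S.3.1 with $A^{-1}$ replaced by $0$. The feature scores vanish, including those at returns, so $\mathbb E\|G_t\|^2\le C(d^3+t)$ for all $t\le T$. Every period with a new buyer then costs at least $cd/(d^3+t)$. At least one of any two consecutive periods has a new buyer. The sum is at least $cd\log T$ when $T\ge d^4$. ∎

## S.5 Technical Lemmas

**Lemma S1.** The function $g$ is positive and $C^3$, with $0<g'<1$ and $g''>0$. For $|u|\le W$ and $p\in[0,B]$,
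$$c\,(p-g(u))^2\le r_u(g(u))-r_u(p)\le C\,(p-g(u))^2.$$
In particular, a uniform period has expected regret at least $cB^2/12$.

*Proof.* Let $z=\phi^{-1}(-u)$, which is well defined since $\phi'=1-M'>1$. Then
$$g(u)=M(z),\qquad g'(u)=1-1/\phi'(z),\qquad g''(u)=M''(z)/\phi'(z)^3.$$
Next, $r_u'(p)=f(p-u)[M(p-u)-p]$. The bracket vanishes at $p=g(u)\in[0,B]$ and has derivative in $[-C,-1]$ on $[0,B]$. Also $c\le f(p-u)\le C$ there. Integrating from $g(u)$ to $p$ proves the inequalities. The last claim follows because $\mathrm{Unif}(0,B)$ has variance $B^2/12$. ∎

**Lemma S2.** We have $\|\gamma_t-\gamma\|\le W_\theta\eta/\lambda_A^2$ and $|\kappa_t-\kappa|\le C\eta$. If $\beta_0\ne0$, then $\big|\log(\|\gamma_t\|/\|\gamma\|)\big|\le\eta/\lambda_A$.

*Proof.* The identities $\gamma_t-\gamma=A_t^{-1}(A-A_t)\gamma=A^{-1}(A-A_t)\gamma_t$ give
$$\|\gamma_t-\gamma\|\le(\eta/\lambda_A)\min\{\|\gamma\|,\|\gamma_t\|\}.$$
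The claims follow from $\|\beta_0\|\le W_\theta$, $\|\gamma\|\le W_\theta/\lambda_A$ and $\log(1+z)\le z$. ∎

**Lemma S3 (van Trees inequality).** Let $(\beta,\mathcal H)$ have a joint density $\mathcal L$ with respect to the product of Lebesgue measure and a fixed measure. Suppose $\mathcal L$ is $C^1$ and compactly supported in $\beta$, and that $G=\nabla_\beta\log\mathcal L$ is square integrable. Let $Y$ be a bounded random vector independent of $(\beta,\mathcal H)$. Let $\Psi(\beta,Y)$ be $C^1$ in $\beta$, with $\Psi$ and $\nabla_\beta\Psi$ bounded on the support. Then every bounded $\hat p=\hat p(\mathcal H,Y)$ satisfies
$$\mathbb E(\hat p-\Psi)^2\cdot\mathbb E(Y^\top G)^2\ge\big(\mathbb E[Y^\top\nabla_\beta\Psi]\big)^2.$$

*Proof.* For fixed $(\mathcal H,Y)$, integration by parts gives
$$\int(\hat p-\Psi)\,Y^\top\nabla_\beta\mathcal L\,d\beta=\int(Y^\top\nabla_\beta\Psi)\,\mathcal L\,d\beta.$$
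Since $\mathcal L\ge0$, its gradient vanishes wherever $\mathcal L=0$. Integrating over $(\mathcal H,Y)$ therefore yields $\mathbb E[(\hat p-\Psi)Y^\top G]=\mathbb E[Y^\top\nabla_\beta\Psi]$. The Cauchy–Schwarz inequality completes the proof. ∎
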